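\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\att}{\mathrm{Attention}}
\newcommand{\attc}{\mathsf{AttC}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Subquadratic Attention without Range Searching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Huang, Saha, Xu and Ye proved that for constant head dimension $d$, Attention on $n$ tokens with entries bounded by $B$ can be approximated to error $\varepsilon$ in $\tilde O(n^{2-1/d}\cdot\polylog(B/\varepsilon))$ time. Their proof depends on Matou\v{s}ek's partition trees. The faster randomized algorithm found later by Huang and Chen draws on still more computational geometry.

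We give a short, self-contained proof of the theorem of Gupta et al., with a deterministic algorithm and the same running time. The idea is to group together keys whose scores fall short of the maximum by the same amount \emph{up to a constant factor}. Such groups come from an induction on $d$: move the origin to a key, divide by the last coordinate, and bucket by powers of two. The only outside fact we use is Taylor's theorem.
\end{abstract}

\section{Introduction}

A Transformer \cite{VSP17} relates the tokens of a sequence to one another through Attention. Each of $n$ queries assigns a score to each of $n$ keys, and then averages the associated values with weights exponential in the scores. Done directly, this takes time quadratic in the context length $n$, even if the head dimension $d$ is constant.

\begin{definition}[Attention]
Let $Q,K,V\in\R^{n\times d}$ have rows $Q_i,K_j,V_j$. Then $\att(Q,K,V)$ is the $n\times d$ matrix with $i$-th row $\sum_j e^{Q_i\cdot K_j}V_j\big/\sum_j e^{Q_i\cdot K_j}$.
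\end{definition}

\begin{definition}[Approximate Attention $\attc(n,d,B,\varepsilon)$]
The input is $Q,K,V\in[-B,B]^{n\times d}$. The output is any matrix $\hat O$ that differs from $\att(Q,K,V)$ by less than $\varepsilon$ in every entry.
\end{definition}

Lowering the softmax temperature amounts to increasing $B$. The almost-linear algorithm of Alman and Song \cite{AS23} needs $B=o(\sqrt{\log n})$, and so covers only high temperatures. The main theorem of Gupta, Huang, Saha, Xu and Ye lifts this restriction in constant dimension.

\begin{theorem}[{\cite[Theorem 1.1]{GHSXY25}}]\label{thm:main}
For every fixed $d\ge1$, the problem $\attc(n,d,B,\varepsilon)$ can be solved deterministically in time $\tilde O(n^{2-1/d}\cdot\polylog(B/\varepsilon))$.
\end{theorem}

Their proof reduces Attention to summing weights over half-spaces. The exponent $2-1/d$ comes from Matou\v{s}ek's range searching data structure \cite{Mat92}, and so does most of the difficulty: that structure is built from simplicial partitions, which in turn require cuttings, test sets and iterative reweighting. Huang and Chen \cite{HC26} have since improved the exponent with a much longer geometric argument.

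\begin{center}
\emph{Question: Can subquadratic Attention be derived from first principles?}
\end{center}

We show that it can. We replace range searching by one lemma (Lemma~\ref{lem:partition}), whose complete proof takes less than a page. It involves no sampling, no subdivision of space into simplices and no general position assumption. Table~\ref{tbl:compare} compares the three proofs. Our contribution is the proof, and we do not improve the running time.

\begin{table}[ht]
\centering\small
\begin{tabular}{|| l | l | p{6.8cm} ||}
\hline
Proof & Time & Geometric results used\\
\hline\hline
\cite{GHSXY25} & $n^{2-1/d}$ & simplex range searching with partition trees\\
\cite{HC26} & $n^{2-2/(\lfloor d/2\rfloor+1)}$ (expected) & upper bound theorem, cuttings, ray shooting, Clarkson--Shor sampling\\
This paper & $n^{2-1/d}$ & none\\
\hline
\end{tabular}
\caption{Algorithms for Attention in every fixed dimension $d\ge2$, omitting polylogarithmic factors.}
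\label{tbl:compare}
\end{table}

\subsection{Technical Overview}

Fix a query. The \emph{gap} of a key is the highest score minus the score of that key, so its softmax weight is proportional to $e^{-\gap}$. We keep two ideas from \cite{GHSXY25}. Keys with gap above $R=\Theta(\log(nB/\varepsilon))$ can be ignored. On the other keys, $e^{-\gap}$ is close to a polynomial of degree $O(R)$, whose sum over a set of keys can be read off from the moments of the set.

Selecting \emph{exactly} the keys with gap at most $R$ is a half-space query. However, keeping extra keys of gap $O(R)$ only increases the degree by a constant factor. It is therefore enough to partition the keys into few precomputed sets, each with gaps that agree up to a constant factor. One member of each set then tells us whether to keep the whole set.

{\bf Building the Partition.}
For $d=1$, the gap of a key is proportional to its distance from the best key, so we bucket these distances by powers of two. For $d>1$, we put the origin at the best key and divide each key by the magnitude of its last coordinate. Every gap becomes a product of two nonnegative numbers. One is that magnitude, which we bucket by powers of two. The other is a shifted gap in dimension $d-1$, which we handle by induction.

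We do not know the best key in advance, so we prepare for every choice of origin. With $m$ keys, this costs a factor of $m$ per dimension, or $m^d$ in all. Splitting the $n$ keys into blocks of size $m=n^{1/d}$ gives the exponent $2-1/d$.

{\bf Finding the Best Key.}
The same structure finds the best key. If we query it with the wrong origin, it reveals a key whose gap is at most half that of the origin. We move there and repeat.

{\bf Outline.}
Section~\ref{sec:prelim} fixes notation. We build the partition in Sections~\ref{sec:warmup} and~\ref{sec:induction}, and use it to compute Attention in Section~\ref{sec:algorithm}.

\subsection{Related Work}

{\bf Attention in Constant Dimension.}
The use of polynomial approximation for Attention follows \cite{AS23,AA22}, and summing kernels through stored moments goes back at least to the fast multipole method \cite{GR87}. Section~\ref{sec:algorithm} adapts the truncation and moment expansion of \cite{GHSXY25}. The new part of our proof is Lemma~\ref{lem:partition}.

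The closest later work is that of Huang and Chen \cite{HC26}. They also retain a superset of the near-maximal keys and induct on the dimension. Their induction divides \emph{queries} by a coordinate, groups them dyadically, and subtracts the scores of an anchor. It then interpolates in the temperature, and finds the anchors using triangulated envelopes of random samples. We need neither of these last two steps. They also report independent work of Mausberg, which gives an almost-linear Las Vegas algorithm for $d\in\{2,3\}$.

{\bf Geometric Search.}
Splitting a point set into blocks to pay for expensive preprocessing is a standard device, used for instance by Yao \cite{Yao82}. Our search for the best key resembles greedy walks for nearest neighbors \cite{AM93,Cla94} and maximum-ratio augmentation in integer programming \cite{SW02}.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$ and make the usual assumptions $n\ge2$ and $B\ge1\ge\varepsilon$. The notation $\tilde O$ hides factors polylogarithmic in $n$. Implicit constants, including those in $\poly$ and $\polylog$, may depend on $d$. As in \cite{GHSXY25}, an arithmetic operation takes unit time.

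A rational number is \emph{$\ell$-bit} if it is a ratio of integers of magnitude at most $2^\ell$, and a vector is $\ell$-bit if its coordinates are. A constant number of arithmetic operations on $\ell$-bit numbers produces an $O(\ell)$-bit number. Such a number is either zero or has magnitude between $2^{-O(\ell)}$ and $2^{O(\ell)}$.

\begin{definition}[Gaps and Uniform Sets]
Consider keys $k_1,\dots,k_m\in\R^d$, not necessarily distinct, and a query $q\in\R^d$. The \emph{score} of $j\in[m]$ is $q\cdot k_j$, and
\[
\gap(j)=\max_{j'\in[m]}q\cdot k_{j'}-q\cdot k_j .
\]
We call $j$ a \emph{winner} if $\gap(j)=0$. For $c\ge1$, a nonempty set $S\subseteq[m]$ is \emph{$c$-uniform} if $\gap(j)\le c\cdot\gap(j')$ for all $j,j'\in S$.
\end{definition}

We use two immediate facts.
\begin{itemize}
\item[(A)] If a $c$-uniform set contains a winner, all its members are winners. Thus, given a partition of $[m]$ into $c$-uniform sets, we find a winner by comparing the scores of one member of each set.
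\item[(B)] Nonnegative numbers that are within a factor $c$ of each other remain so when the same nonnegative number is added to all of them.
\end{itemize}

\section{Elementary Fast Attention for Constant Head Dimension}

We derive Theorem~\ref{thm:main} from the following lemma, which we prove by induction on $d$.

\begin{lemma}\label{lem:partition}
Fix $d\ge1$. Given $\ell$-bit keys $k_1,\dots,k_m\in\Q^d$, we can build in $m^d\,\poly(\ell)$ time a data structure that stores subsets of $[m]$ of total size $O(m^d)$. Given an $\ell$-bit query $q\in\Q^d$, it returns in $\poly(\ell)$ time pointers to $O(\ell^d)$ stored sets that partition $[m]$ and are $2^d$-uniform.
\end{lemma}

\subsection{Warm-up: \texorpdfstring{$d=1$}{d = 1}}\label{sec:warmup}

Let $k_a$ be a largest key. Group the indices $j$ by the value of $\lfloor\log_2|k_j-k_a|\rfloor$, with a separate group for $k_j=k_a$. This gives $O(\ell)$ groups. If $q\ge0$, then $\gap(j)=|q|\cdot|k_j-k_a|$, so every group is $2$-uniform. For $q<0$, the same holds with a smallest key in place of $k_a$. We store both partitions, of total size $2m$, and choose between them by the sign of $q$.

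\subsection{Uniform Partitions in Constant Dimension}\label{sec:induction}

Let $d\ge2$, and assume Lemma~\ref{lem:partition} in dimension $d-1$.

\paragraph{Step 1: Removing a Dimension.}
For every index $a\in[m]$, called the \emph{anchor}, we do the following. Let $t_j$ be the magnitude of the last coordinate of $k_j-k_a$, or $1$ if that coordinate is zero. Then
\[
k_j-k_a=t_j\,(y_j,\sigma_j),\qquad\text{where } t_j>0,\quad y_j\in\Q^{d-1},\quad \sigma_j\in\{-1,0,1\},
\]
and $t_j,y_j$ are $O(\ell)$-bit. Split $[m]$ into $O(\ell)$ nonempty \emph{layers} according to the pair $(\sigma_j,\lfloor\log_2t_j\rfloor)$. For each layer $L$, build the $(d-1)$-dimensional structure on the keys $(y_j)_{j\in L}$.

Our stored sets are those of all these structures. There are $m$ anchors, and the layers of each satisfy $\sum_L|L|^{d-1}\le m^{d-1}$. Hence the total size is $O(m^d)$ and the construction takes $m^d\,\poly(\ell)$ time.

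Now take a query $q=(q',q_d)$ with $q'\in\Q^{d-1}$, and any anchor $a$. Put $z_j=q'\cdot y_j+q_d\sigma_j$, so that
\begin{equation}\label{eq:factor}
\gap(a)-\gap(j)=q\cdot(k_j-k_a)=t_jz_j .
\end{equation}
For a layer $L$, let $z_L=\max_{j\in L}z_j$. Since $\sigma_j$ is constant on $L$, the gaps of the keys $(y_j)_{j\in L}$ under the query $q'$ are exactly $z_L-z_j$. To \emph{probe} $a$, we send $q'$ to the structure of each of its layers. In $\poly(\ell)$ time, this gives for every layer $L$:
\begin{itemize}
\item a partition of $L$ into $O(\ell^{d-1})$ stored sets, on each of which the numbers $z_L-z_j$ are within a factor $2^{d-1}$ of each other;
\item by (A), an index $j_L\in L$ with $z_{j_L}=z_L$.
\end{itemize}

\paragraph{Step 2: Walking to a Winner.}
Start at any anchor $a$ and probe it. If some $j_L$ has a strictly higher score than $a$, replace $a$ by the highest-scoring $j_L$ and repeat. Otherwise stop.

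Suppose $a$ is not a winner. Let $j^*$ be a winner and $L$ its layer. By \eqref{eq:factor}, $t_{j^*}z_{j^*}=\gap(a)>0$. We have $z_{j_L}\ge z_{j^*}>0$, and $t_{j_L}\ge t_{j^*}/2$ because the two indices share a layer. Therefore
\[
\gap(a)-\gap(j_L)=t_{j_L}z_{j_L}\ge\tfrac12\,t_{j^*}z_{j^*}=\tfrac12\,\gap(a).
\]
So the walk stops only at a winner, and every move at least halves the gap. Nonzero gaps lie between $2^{-O(\ell)}$ and $2^{O(\ell)}$, so it stops after $O(\ell)$ probes.

\paragraph{Step 3: Reading Off the Partition.}
We return the $O(\ell^d)$ sets found by the last probe, which partition $[m]$. The anchor $a$ is now a winner, so \eqref{eq:factor} shows that $z_j\le0$ for all $j$. For $j$ in a layer $L$, it also gives
\[
\gap(j)=t_j\cdot\bigl((z_L-z_j)+|z_L|\bigr).
\]
On a returned set, the first factor varies by a factor of at most $2$. By (B), the second varies by a factor of at most $2^{d-1}$. The set is thus $2^d$-uniform, which proves Lemma~\ref{lem:partition}.\qed

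\subsection{From Uniform Partitions to Attention}\label{sec:algorithm}

We now prove Theorem~\ref{thm:main}. Set
\[
\delta=\frac{\varepsilon}{10nB},\qquad R=\lceil\ln(1/\delta)\rceil,\qquad g=8\cdot4^dR,\qquad P(x)=\sum_{r<g}\frac{(-x)^r}{r!}.
\]
By Taylor's theorem, for $0\le x\le4^dR$,
\begin{equation}\label{eq:taylor}
|P(x)-e^{-x}|\le x^g/g!\le(ex/g)^g\le(e/8)^g\le e^{-g}\le\delta .
\end{equation}

Round the entries of $Q$ and $K$ toward zero to multiples of $\eta$, the largest power of two not exceeding $\delta/(4dB)$. Each score changes by at most $2dB\eta$, and so each gap changes by at most $\delta$. From now on $Q,K$ denote the rounded matrices. Their entries are $\ell$-bit for some $\ell=\Theta(\log(nB/\varepsilon))$, and $g=O(\ell)$.

For $\alpha\in\{0,\dots,g-1\}^d$, write $x^\alpha=x_1^{\alpha_1}\cdots x_d^{\alpha_d}$. The \emph{moments} of a set $S\subseteq[n]$ are the $g^d$ vectors
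\[
M_\alpha(S)=\sum_{j\in S}K_j^\alpha\,(1,V_j)\in\R^{1+d}.
\]

\begin{algorithm}[ht]
\caption{Attention from uniform partitions}\label{alg:main}
Split $[n]$ into $O(n^{1-1/d})$ blocks of size at most $m=\lceil n^{1/d}\rceil$\;
Apply Lemma~\ref{lem:partition} to the keys of each block, and compute the moments of every stored set\;
\For{$i\in[n]$}{
Query every block with $Q_i$, and let $\mathcal S$ be the resulting partition of $[n]$\;
Pick one index $j_S$ from each $S\in\mathcal S$, and set $h\gets\max_{S}Q_i\cdot K_{j_S}$\;
Keep the sets $S\in\mathcal S$ with $h-Q_i\cdot K_{j_S}\le2^dR$, and discard the others\;
Expand $P(h-Q_i\cdot x)=\sum_\alpha c_\alpha x^\alpha$ as a polynomial in $x\in\R^d$\;
Set $(Z,N)\gets\sum_{S\text{ kept}}\sum_\alpha c_\alpha M_\alpha(S)\in\R\times\R^d$, and output $\hat O_i=N/Z$\;
}
\end{algorithm}

\begin{lemma}\label{lem:error}
Algorithm~\ref{alg:main} has error at most $\varepsilon/2$ in every entry.
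\end{lemma}

\begin{proof}
Fix $i$, and measure gaps among all $n$ keys. On a block, these exceed the gaps measured within the block by a common nonnegative amount. By (B), the sets of $\mathcal S$ are $2^d$-uniform. By (A), $h$ is the highest score, so $\gap(j)=h-Q_i\cdot K_j$.

Let $w_j=P(\gap(j))$ if $j$ lies in a kept set, and $w_j=0$ otherwise. Then $(Z,N)=\sum_jw_j(1,V_j)$. By uniformity, all gaps in a discarded set exceed $R$, and all gaps in a kept set are at most $4^dR$. Using $e^{-R}\le\delta$ in the first case and \eqref{eq:taylor} in the second, we get $|w_j-e^{-\gap(j)}|\le\delta$ for all $j$.

Let $u_j$ be the value of $e^{-\gap(j)}$ before rounding. The true output row is $o=\sum_ju_jV_j/\sum_ju_j\in[-B,B]^d$. Since $e^{-x}$ is $1$-Lipschitz for $x\ge0$, we have $|w_j-u_j|\le2\delta$. Some $u_j$ equals $1$, so $Z\ge1-2n\delta\ge4/5$. Finally, $\sum_ju_j(V_j-o)=0$ gives
\[
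\norm{\hat O_i-o}_\infty=\frac1Z\,\Bigl\lVert\sum_j(w_j-u_j)(V_j-o)\Bigr\rVert_\infty\le\frac54\cdot n\cdot2\delta\cdot2B=\frac\varepsilon2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} takes $n^{2-1/d}\,\poly(\ell)$ time.
\end{lemma}

\begin{proof}
Preprocessing a block, including its moments, takes $m^d\,\poly(\ell)=n\,\poly(\ell)$ time. Each of the $n$ queries spends $\poly(\ell)$ time on that block, since it receives $O(\ell^d)$ sets with $g^d$ moments each. There are $O(n^{1-1/d})$ blocks. Rounding the input and expanding the $n$ polynomials take a further $n\,\poly(\ell)$ time.
\end{proof}

As $\ell=O(\log n+\log(B/\varepsilon))$, Lemmas~\ref{lem:error} and~\ref{lem:time} prove Theorem~\ref{thm:main}.

\section{Conclusion}

Subquadratic Attention at any temperature only requires grouping the keys by their gaps up to a constant factor. We leave two questions. Our induction pays a factor of $m$ for each dimension. Could an equally short argument pay it only for every second dimension, as the bound of \cite{HC26} suggests? Also, can that bound be achieved deterministically for all $d$?

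\end{document}
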